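\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[lined,boxed,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathrm{H}_k}
\numberwithin{equation}{section}

\title{Certified Iterative Hard Thresholding: From Sparse Duality to the Computational Threshold of Exact Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact solver for sparsity-constrained minimization must find a solution and prove that no better one exists. The standard tool for the proof is the sparse Lagrangian dual, used alone or inside branch-and-bound. We determine how far this tool goes on random data, and how far any polynomial-time method can go. First, assuming the bipartite planted clique conjecture, we show that the dual is an asymptotically optimal lower bound. For any smooth or Lipschitz convex loss, once the data contain enough irrelevant Gaussian features and the sparsity is not too small, no efficient algorithm improves on the dual value by a constant. Second, for sparse ridge regression with Gaussian design and equal coefficient magnitudes, we find the sharp sample threshold for strong duality, and prove that below it every branch-and-bound tree built on the dual has stretched-exponential size. Third, we give a polynomial-time exact solver that works down to a strictly smaller threshold, and prove under the same conjecture that this threshold is optimal, including its constant. With $d$ features, $k$ of them relevant, no noise and a small ridge penalty, the two thresholds are $2k\log d$ and $2k\log(d/k^{2/3})$. With noise, proving optimality can take arbitrarily many times more samples than finding the optimum.
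\end{abstract}

\subparagraph{Key words.} Best subset selection, sparse duality, branch-and-bound, certification, average-case complexity.

\section{Introduction}

Subset selection asks for the best model that uses at most $k$ of $d$ features. Given samples $\{(x_i,y_i)\}_{i=1}^N$ and a convex loss $l$, its $\ell_2$-regularized form is
\begin{equation}\label{prob}
P^*:=\min_{\|w\|_0\le k}P(w),\qquad P(w):=\frac1N\sum_{i=1}^N l(w^\top x_i,y_i)+\frac\lambda2\|w\|^2 .
\end{equation}
The problem is NP-hard in general. \citet{liu} built a Lagrangian duality theory for it. They characterized the instances with zero duality gap and showed that a dual version of Iterative Hard Thresholding (IHT) solves them. A zero gap proves global optimality, and the proof can be checked on the data at hand. Guarantees based on the Restricted Isometry Property (RIP) offer no such check. The same dual bound drives the exact solvers that now handle very large instances \citep{bvp,hms}.

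That theory leaves three questions. When does its condition hold for data drawn from a statistical model? When the condition fails, can branching repair it? Could a different efficient relaxation do much better? Experiments point both ways. \citet{bvp} report that exact solution becomes fast at about the sample size where it becomes statistically accurate. Others find that solvers reach a good solution quickly and then take far longer to prove it optimal \citep{bkm,htt}.

\medskip
\noindent\textbf{Overview of our contribution.} We answer the third question for general losses, and all three with sharp constants in the standard Gaussian regression model. In that model $k=\lceil d^a\rceil$, the noise level is $\sigma$, and $N=\lceil\theta k\log d\rceil$. All thresholds are values of one decreasing function of $\beta\in[0,1]$:
\begin{equation}\label{theta}
\theta_\beta:=2\Big(1+\frac{\sigma^2}{\nu^2}\Big)\Big(\sqrt{1-a\beta}+\nu\sqrt{a(1-\beta)}\Big)^2,\qquad \nu:=\frac{\lambda}{1+\lambda}.
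\end{equation}
\begin{itemize}
\item Optimality of the dual. When there are many irrelevant Gaussian features and $k\ge N^{3/4+\epsilon}$, no polynomial-time algorithm certifies a lower bound that exceeds the dual value by a constant (Theorem~\ref{thm:opt}). The labels can be arbitrary, and the hinge, Huber, logistic and squared losses are all covered.
\item The reach of duality. The dual proves the true support optimal if $\theta>\theta_0$. If $\theta<\theta_0$, it does not, and neither does any branch-and-bound tree with $\exp(k^{o(1)})$ leaves that uses it (Theorem~\ref{thm:dual}).
\item The reach of all efficient solvers. For $a<3/4$ and $\lambda\le1/2$, a new polynomial-time algorithm finds the optimum and proves it optimal whenever $\theta>\theta_{2/3}$. No polynomial-time exact solver succeeds when $\theta<\theta_{2/3}$ (Theorem~\ref{thm:main}). For classical best subset selection with noise ($\lambda=0$), none succeeds even with $k^{5/4-\epsilon}$ samples (Theorem~\ref{thm:zero}).
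\end{itemize}
The statements about all polynomial-time algorithms assume a bipartite planted clique conjecture of \citet{bb}. The other results are unconditional.

One observation drives the hardness results. Randomly rounding a fractional solution produces a random error in the fitted values. A small hidden set of irrelevant features can be made to cancel this error while those features still look independent to an efficient observer. The fractional value is then nearly attained by a sparse vector, so no valid lower bound can be much larger.

\medskip
\noindent\textbf{Notation.} The matrix $X\in\R^{N\times d}$ has rows $x_i^\top$ and columns $X_j$, and $X_F$ collects the columns in $F$. We write $\|\cdot\|$ for Euclidean and operator norms, $\circ$ for the entrywise product, and $l_i=l(\cdot,y_i)$. The operator $\Hk$ zeroes all but the $k$ entries of largest magnitude. ``With high probability'' (w.h.p.) means with probability tending to one, and $O_P,o_P$ are the usual stochastic orders. The constants $c,C>0$ may depend on the fixed model parameters. As is customary for Gaussian problems, algorithms use real arithmetic and can sample Gaussian variables.

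\medskip
\noindent\textbf{Organization.} After reviewing earlier work in \S\ref{sec:related}, we study the dual bound in \S\ref{sec:theory}. The new solver and its matching lower bound appear in \S\ref{sec:alg}, and \S\ref{sec:conclusion} concludes. Proofs are collected in Appendix~\ref{app}.

\section{Related Work}\label{sec:related}

The dual of \citet{liu} has the same value as the Boolean relaxation of \citet{pwe}, which is also a perspective relaxation \citep{dcl}. For Gaussian designs, \citet{pwe} gave a sufficient sample size for exactness up to an unspecified constant. \citet{askari} bounded the duality gap by a Shapley--Folkman argument. The bound underlies outer approximation \citep{bvp}, safe screening \citep{ag} and specialized branch-and-bound \citep{hms}. Semidefinite relaxations were proposed by \citet{dcl} and recently by \citet{cl}, whose Gaussian analysis gives a vanishing gap when $N\gg k^2\log d$. For the Lasso, the sharp support recovery threshold is due to \citet{wainwright}. We know of no earlier sharp threshold for solving \eqref{prob} with a proof of optimality.

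Existing hardness results for sparse regression concern \emph{finding} a good vector. They use designed or ill-conditioned matrices \citep{zwj,bdt,lmw}, or sample sizes below the Lasso threshold \citep{gz}. Our lower bounds apply to independent Gaussian features, including regimes where a single thresholding step finds the global optimum.

Hardness of \emph{certification} is known for RIP \citep{wbp,dkwb}, building on \citet{br}. This does not settle our question, because optimality can be proved without certifying RIP, as the dual itself shows. Closest in spirit is \citet{bkw}, who used computationally quiet planting to give evidence that the spectral bound cannot be improved efficiently for the Sherrington--Kirkpatrick model. We follow that strategy. We also borrow from the Bernoulli rotations of \citet{bb} the idea of passing a planted matrix through a contraction. The new step is to let the planted rows select a rounding of a fractional solution. Our bound on tree size uses a counting argument in the tradition of \citet{chvatal}.

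\section{An Optimality Theory for the Sparse Lagrangian Dual}\label{sec:theory}

For $\lambda>0$, the dual problem of \citet{liu} is
\[
D^*:=\sup_{\alpha\in\R^N}D(\alpha),\qquad
D(\alpha)=-\frac1N\sum_{i=1}^N l_i^*(\alpha_i)-\frac\lambda2\Big\|\Hk\Big(-\frac{X^\top\alpha}{\lambda N}\Big)\Big\|^2,
\]
where $l_i^*$ is the convex conjugate. We mostly use its primal description. Let $\mathcal Z=\{z\in[0,1]^d:\sum_jz_j\le k\}$ and
\[
Q(z,u):=\frac1N\sum_{i=1}^N l_i\big(x_i^\top(z\circ u)\big)+\frac\lambda2\sum_{j=1}^d z_ju_j^2 .
\]
Restricting $z$ to be binary gives \eqref{prob}. In the variables $(z,z\circ u)$ the function $Q$ is convex, so it can be minimized to any inverse-polynomial accuracy in polynomial time.

\begin{lemma}[\citealp{pwe}]\label{lem:relax}
$D^*=\inf\{Q(z,u):z\in\mathcal Z,\ u\in\R^d\}$. In particular $D^*\le P^*$.
\end{lemma}
\begin{proof}
The short argument is recalled in Appendix~\ref{app:relax}.
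\end{proof}

We compare the dual with every method whose answers are always valid.

\begin{definition}[Bounding Algorithm and Exact Solver]
A \emph{bounding algorithm} outputs a number that is at most $P^*$. An \emph{exact solver} outputs either a global minimizer of \eqref{prob} or the word ``fail''. These requirements apply to every input and every outcome of the algorithm's own randomness.
\end{definition}

Every efficiently solvable relaxation is a polynomial-time bounding algorithm. Every correct mixed-integer method, stopped at a polynomial time limit, is a polynomial-time exact solver.

We next state the hardness assumption. Consider a $pb\times n$ sign matrix $G$ whose rows are divided into $p$ known blocks of size $b$. Under the \emph{null} law, the entries are independent and uniform. Under the \emph{planted} law, one also draws a set $I$ with one uniform row from each block and a uniform set $T$ of $m$ columns, and sets the entries in $I\times T$ to $+1$.

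\begin{conjecture}[Bipartite Planted Clique]\label{conj}
Fix $\delta>0$. If $p\le(pb)^{1/2-\delta}$, $m\le n^{1/2-\delta}$ and $n^\delta\le pb\le n^{1/\delta}$, then the acceptance probabilities of any randomized polynomial-time test under the two laws differ by $o(1)$ as $n\to\infty$.
\end{conjecture}

This is the $k$-\textsc{bpc} assumption of \citet{bb}, who support it with low-degree and statistical query lower bounds. We use it with unbalanced sides. We do not know how to derive that case from the ordinary planted clique conjecture.

\begin{theorem}[Optimality of the Sparse Dual]\label{thm:opt}
Assume Conjecture~\ref{conj}. Fix $\lambda,\epsilon>0$ and a nonnegative convex loss that is uniformly Lipschitz or uniformly smooth in its first argument. Let $N\to\infty$ with $N^{3/4+\epsilon}\le k\le N$ and $d\le N^{O(1)}$. Suppose that $X=[X',X'']$, where
\begin{itemize}
\item[(a)] $(X',y)$ has any efficiently samplable law under which $P(0)=O_P(1)$ and, w.h.p., $\|X'_F\|^2\le N^{1+o(1)}$ for all $|F|\le N$;
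\item[(b)] $X''$ has at least $N^2$ columns, and its entries are independent $\mathcal N(0,1)$ variables, independent of $(X',y)$.
\end{itemize}
Then the output of every polynomial-time bounding algorithm is at most $D^*+o_P(1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

Theorem~\ref{thm:opt} does not see gaps of size $o(1)$, which still matter to an exact solver. To study them we fix a model.

\begin{definition}[Gaussian Model]\label{def:model}
Fix $a\in(0,1)$, $\sigma\ge0$ and $\lambda,\theta>0$. Let $d\to\infty$, $k=\lceil d^a\rceil$ and $N=\lceil\theta k\log d\rceil$. The signal $w^*$ has a uniformly random support $S$ of size $k$, with entries $\pm1/\sqrt k$ of random sign. The data are $y=Xw^*+\sigma\varepsilon$, where $X$ and $\varepsilon$ have independent $\mathcal N(0,1)$ entries. The loss is $l(v,y)=(v-y)^2/2$. We write $\bar w$ for the minimizer of $P$ among vectors supported in $S$.
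\end{definition}

A \emph{dual branch-and-bound proof} for $\bar w$ is a binary tree of the following kind. Each internal node branches on $z_j=0$ or $z_j=1$ for some $j$. At each leaf, $Q(z,u)\ge P(\bar w)$ for all $u$ and all $z\in\mathcal Z$ that obey the branching decisions. The tree may depend arbitrarily on the data. The definition also covers screening rules derived from the dual, and node bounds built from linear minorants of $z\mapsto\inf_uQ(z,u)$.

\begin{theorem}[Threshold for Sparse Strong Duality]\label{thm:dual}
In the Gaussian model the following hold w.h.p.
\begin{itemize}
\item[(a)] If $\theta>\theta_0$, then $D^*=P^*=P(\bar w)$.
\item[(b)] If $\theta<\theta_\beta$ with $\beta\in(0,1]$, then $D^*\le P(\bar w)-ck^{\beta-1}$, and every dual branch-and-bound proof for $\bar w$ has at least $\exp(ck^\beta)$ leaves.
\end{itemize}
By continuity, part (b) applies with some $\beta>0$ whenever $\theta<\theta_0$.
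\end{theorem}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

The next proposition is routine. It shows that these failures occur even when $\bar w$ is the optimum and is easy to find.

\begin{proposition}\label{prop:easy}
There is an absolute constant $C_0$ such that, in the Gaussian model, w.h.p.:
\begin{itemize}
\item[(a)] if $\theta\ge\max\{1,C_0(\nu^2+\sigma^2)\}$, then $\bar w$ is the unique minimizer of \eqref{prob};
\item[(b)] if $\theta>2(1+\sigma^2)(1+\sqrt a)^2$, then $\supp(\Hk(X^\top y))=S$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:easy}.
\end{proof}

\begin{remark}\label{rem:gap}
Fix $\sigma>0$ and $a<1/2$. As $\lambda\to0$, the requirements of Proposition~\ref{prop:easy} stay bounded, while $\theta_1$ grows like $\sigma^2/\lambda^2$. For $\theta$ in between, one thresholding step and a ridge fit find the global optimum, and the duality gap is at least a positive constant. The Gaussian model then satisfies the hypotheses of Theorem~\ref{thm:opt}. So, under Conjecture~\ref{conj}, no efficient relaxation closes any fixed fraction of this gap.
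\end{remark}

\section{Certified Iterative Hard Thresholding}\label{sec:alg}

This section uses the squared loss. The dual credits each coordinate only with the curvature $\lambda$ of the penalty. The loss has curvature too, but verifying it in all sparse directions amounts to certifying a restricted eigenvalue. Our solver verifies it only on the few coordinates that violate the duality condition.

\subsection{Algorithm}

Let $S'$ be a candidate support of size $k$. Let $w'$ minimize $P$ among vectors supported in $S'$, and put $g=\nabla P(w')$. Take a set $E$ of exceptional coordinates and an integer $R$. Put $J=S'\cup E$ and suppose that $X_J$ has full column rank. Let $W$ consist of the rows of $(X_J^\top X_J)^{-1}X_J^\top$ indexed by $E$. Define
\begin{gather*}
\phi=N\|W\|^2,\qquad
\psi=\max_{j\notin J}\|WX_j\|^2+R\max_{j,j'\notin J,\ j\ne j'}|\langle WX_j,WX_{j'}\rangle|,\\
\gamma_j=\lambda-\sqrt\psi+\frac{\mathbf 1\{j\in E\}}{\phi+\sqrt\psi}.
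\end{gather*}

\begin{theorem}[Optimality Certificate]\label{thm:cert}
For arbitrary data, $w'$ is the unique minimizer of \eqref{prob} if
\begin{itemize}
\item[(a)] $\sqrt\psi<\lambda$ and $\max_{j\notin S'}g_j^2/\gamma_j<\min_{i\in S'}\gamma_i(w'_i)^2$; and
\item[(b)] for each $r$ with $R<r\le\min\{k,d-k\}$, the sum of the $r$ largest values of $g_j^2/\lambda$ over $j\notin S'$ is less than the sum of the $r$ smallest values of $\lambda(w'_i)^2$ over $i\in S'$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

With $\lambda$ in place of every $\gamma_j$, the second inequality in (a) is the strict form of the duality condition of \citet{liu}. Algorithm~\ref{alg} applies the test to candidates obtained from two IHT steps \citep{bd} on disjoint sets of samples. Splitting the sample to pass from approximate to exact recovery follows \citet{nt}. By Theorem~\ref{thm:cert}, the algorithm is a polynomial-time exact solver. It needs no knowledge of $\sigma$ or of the signal amplitude.

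\begin{algorithm}[tb]
\caption{Certified Iterative Hard Thresholding (CIHT)}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Data $(X,y)$, penalty $\lambda$, sparsity $k$.}
Set $t=\lceil k^{2/3}/\log d\rceil$ and $R=\lceil k^{2/3}\rceil$.\\
\For{$N_1=1,\dots,N-1$}{
(\textbf{S1}) Split the data into the first $N_1$ samples $(X^{(1)},y^{(1)})$ and the other $N_2$ samples $(X^{(2)},y^{(2)})$. Starting from $w^{(0)}=0$, compute for $\ell=1,2$
\[
w^{(\ell)}=\Hk\Big(w^{(\ell-1)}+\tfrac1{N_\ell}X^{(\ell)\top}\big(y^{(\ell)}-X^{(\ell)}w^{(\ell-1)}\big)\Big).
\]
(\textbf{S2}) Let $S'$ be the $k$ indices selected in $w^{(2)}$. Compute $w'$ and $g$ from all samples.\\
(\textbf{S3}) Let $E$ consist of the $t$ indices in $S'$ with smallest $|w'_i|$ and the $t$ indices outside $S'$ with largest $|g_j|$. If the test of Theorem~\ref{thm:cert} is defined and passes, return $w'$.
}
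\Output{``fail'' if no candidate passed.}
\end{algorithm}

\subsection{Threshold analysis}

In the Gaussian model, an exact solver \emph{succeeds} if it returns $\bar w$.

\begin{theorem}[Computational Threshold for Exact Solution]\label{thm:main}
Consider the Gaussian model with $a<3/4$ and $0<\lambda\le1/2$.
\begin{itemize}
\item[(a)] \emph{\textbf{Above the threshold.}} If $\theta>\theta_{2/3}$, then Algorithm~\ref{alg} succeeds with probability $1-o(1)$.
\item[(b)] \emph{\textbf{Below the threshold.}} If $\theta<\theta_{2/3}$ and Conjecture~\ref{conj} holds, then every polynomial-time exact solver succeeds with probability $o(1)$. This part holds for every $\lambda>0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
For $\theta_{2/3}<\theta<\theta_0$, CIHT takes polynomial time, while dual branch-and-bound needs $\exp(k^{\Omega(1)})$ nodes under every branching rule. This separation is unconditional. Also, $\theta_{2/3}>(\nu^2+\sigma^2)/\nu^2$. Hence, for $\nu^2\le1/C_0$ and any $\sigma$, Proposition~\ref{prop:easy} shows that $\bar w$ remains the optimum on an interval below $\theta_{2/3}$. The transition is then purely computational.
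\end{remark}

\begin{remark}
At $\theta=\theta_\beta$, roughly $t=k^\beta$ coordinates violate the duality condition. A competing solution can afford about $t$ further features to cancel the effect of changing those coordinates. Each such feature can hide squared length about $\sqrt t$ inside a known $t$-dimensional subspace. The total $t^{3/2}$ has to exceed the squared length $N$ of an ordinary column. This is the source of the exponent $2/3$ in both halves of the proof.
\end{remark}

When $\sigma>0$, the threshold diverges as $\lambda\to0$. Without the penalty, the gap between finding and proving is polynomial in $k$.

\begin{theorem}[Classical Best Subset Selection]\label{thm:zero}
Assume Conjecture~\ref{conj}. In Definition~\ref{def:model} take $\lambda=0$, $\sigma>0$, $a\le1/2$, and any sample size with $k\log d\le N\le k^{5/4-\epsilon}$, where $\epsilon>0$ is fixed. Then every polynomial-time exact solver succeeds with probability $o(1)$.
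\end{theorem}
\begin{proof}
See Appendix~\ref{app:zero}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the bipartite planted clique conjecture, irrelevant features make the sparse Lagrangian dual the best efficiently computable lower bound up to $o(1)$, for general convex losses. For exact solution of Gaussian sparse ridge regression, the dual and branch-and-bound stop at $\theta_0$. A certificate that verifies curvature on a few coordinates reaches $\theta_{2/3}$, and under the conjecture no efficient solver goes further. The sharp constants are proved for coefficients of equal magnitude and independent features. We have not determined the threshold for $\lambda>1/2$ or $a\ge3/4$, and we do not claim that the exponent $5/4$ at $\lambda=0$ is sharp. All results are asymptotic, and the practical performance of the certificate remains to be tested.

\begin{thebibliography}{99}\small
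\bibitem[Askari et al.(2022)]{askari} A. Askari, A. d'Aspremont and L. El Ghaoui. Approximation bounds for sparse programs. \emph{SIAM J. Math. Data Sci.}, 2022.
\bibitem[Atamt\"urk and G\'omez(2020)]{ag} A. Atamt\"urk and A. G\'omez. Safe screening rules for $\ell_0$-regression from perspective relaxations. \emph{ICML}, 2020.
\bibitem[Bandeira et al.(2020)]{bkw} A. S. Bandeira, D. Kunisky and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}, 2020.
\bibitem[Berthet and Rigollet(2013)]{br} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem[Bertsimas et al.(2016)]{bkm} D. Bertsimas, A. King and R. Mazumder. Best subset selection via a modern optimization lens. \emph{Ann. Statist.}, 2016.
\bibitem[Bertsimas and Van Parys(2020)]{bvp} D. Bertsimas and B. Van Parys. Sparse high-dimensional regression: exact scalable algorithms and phase transitions. \emph{Ann. Statist.}, 2020.
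\bibitem[Blumensath and Davies(2009)]{bd} T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 2009.
\bibitem[Brennan and Bresler(2020)]{bb} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem[Buhai et al.(2024)]{bdt} R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.
\bibitem[Chv\'atal(1980)]{chvatal} V. Chv\'atal. Hard knapsack problems. \emph{Oper. Res.}, 1980.
\bibitem[Cifuentes and Li(2026)]{cl} D. Cifuentes and Z. Li. Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215, 2026.
\bibitem[Ding et al.(2021)]{dkwb} Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira. The average-case time complexity of certifying the restricted isometry property. \emph{IEEE Trans. Inform. Theory}, 2021.
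\bibitem[Dong et al.(2015)]{dcl} H. Dong, K. Chen and J. Linderoth. Regularization vs.\ relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083, 2015.
\bibitem[Gamarnik and Zadik(2022)]{gz} D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.}, 2022.
\bibitem[Hastie et al.(2020)]{htt} T. Hastie, R. Tibshirani and R. J. Tibshirani. Best subset, forward stepwise or lasso? \emph{Statist. Sci.}, 2020.
\bibitem[Hazimeh et al.(2022)]{hms} H. Hazimeh, R. Mazumder and A. Saab. Sparse regression at scale: branch-and-bound rooted in first-order optimization. \emph{Math. Program.}, 2022.
\bibitem[Lin et al.(2026)]{lmw} H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem[Liu et al.(2017)]{liu} B. Liu, X.-T. Yuan, L. Wang, Q. Liu and D. N. Metaxas. Dual iterative hard thresholding: from non-convex sparse minimization to non-smooth concave maximization. arXiv:1703.00119, 2017.
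\bibitem[Ndaoud and Tsybakov(2020)]{nt} M. Ndaoud and A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2020.
\bibitem[Pilanci et al.(2015)]{pwe} M. Pilanci, M. J. Wainwright and L. El Ghaoui. Sparse learning via Boolean relaxations. \emph{Math. Program.}, 2015.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wainwright(2009)]{wainwright} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 2009.
\bibitem[Wang et al.(2016)]{wbp} T. Wang, Q. Berthet and Y. Plan. Average-case hardness of RIP certification. \emph{NIPS}, 2016.
\bibitem[Zhang et al.(2014)]{zwj} Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.
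\end{thebibliography}

\appendix
\section{Technical Proofs}\label{app}

We use three standard facts. For the first two see \citet{vershynin}. The third follows from Gaussian tail estimates and the inequalities of Markov and Chebyshev.
\begin{itemize}
\item[(F1)] The singular values of an $N\times f$ standard Gaussian matrix with $f\le N$ lie within $\sqrt f+x$ of $\sqrt N$, with probability at least $1-2e^{-x^2/2}$.
\item[(F2)] A matrix of size at most $b\times b$ with independent centered entries bounded by $K$ has norm at most $CK\sqrt b$, with probability at least $1-2e^{-b}$.
\item[(F3)] Take $d^{\ell+o(1)}$ independent standard Gaussians $\zeta_j$, where $\ell>0$, and a fixed open interval at distance $x$ from $0$. W.h.p., the number of $j$ with $\zeta_j/\sqrt{2\log d}$ in the interval is $0$ if $x^2>\ell$, and is $d^{\ell-x^2+o(1)}$ if $x^2<\ell$. An interval that contains $0$ receives a $1-o(1)$ fraction of them.
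\end{itemize}

\subsection{Proof of Lemma~\ref{lem:relax}}\label{app:relax}
\begin{proof}
For fixed $z$, Fenchel duality gives
\[
\inf_uQ(z,u)=\sup_\alpha\Big\{-\frac1N\sum_il_i^*(\alpha_i)-\frac1{2\lambda N^2}\sum_jz_j\langle X_j,\alpha\rangle^2\Big\}.
\]
The expression in braces is affine in $z$, and it is concave and upper semicontinuous in $\alpha$. Since $\mathcal Z$ is convex and compact, the minimax theorem lets us minimize over $z$ first. That minimum selects the $k$ largest values of $\langle X_j,\alpha\rangle^2$ and equals $D(\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

All three hardness results rest on the following lemma.

\begin{lemma}[Hidden Rounding]\label{lem:plant}
Let $X^0\in\R^{N\times d_0}$, $z\in[0,1]^{d_0}$ and $u\in\R^{d_0}$. Put $F=\{j:0<z_j<1\}$. Suppose that $|F|\le pb$, $p\le b$, $b\to\infty$, and $|u_j|\le K$ on $F$. Set
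\[
\eta=K^2\,b\,\|X^0_F\|^2/m .
\]
A randomized polynomial-time map turns these inputs and an independent $pb\times n$ sign matrix $G$ into a matrix $X^1\in\R^{N\times n}$ with the following properties.
\begin{itemize}
\item[(i)] Under the null law, $X^1$ is standard Gaussian, whatever the other inputs are.
\item[(ii)] Under the planted law, there is a vector $w$ with $[X^0,X^1]w=X^0(z\circ u)+\Delta$, where
\begin{gather*}
\|w\|_0\le\sum_jz_j+m+O_P(\sqrt{pb}),\qquad
\|w\|^2\le\sum_jz_ju_j^2+O_P(K^2\sqrt{pb}+\eta),\\
\|\Delta\|^2=O_P(N\eta),\qquad\langle v,\Delta\rangle=O_P(\|v\|\sqrt\eta)\quad\text{for each fixed }v\in\R^N.
\end{gather*}
\end{itemize}
The bounds are uniform over the inputs.
\end{lemma}
\begin{proof}
Partition $F$ into $F_1,\dots,F_p$, each of size at most $b$. For row $i$ in block $\ell$ of $G$, draw independent variables $\hat z^{\ell,i}_j\sim\mathrm{Bernoulli}(z_j)$ for $j\in F_\ell$. Let $\mathcal E$ be the $d_0\times pb$ matrix whose column $(\ell,i)$ equals $(\hat z^{\ell,i}-z)\circ u$ on $F_\ell$ and is zero elsewhere. Its rows in $F$ form a block-diagonal matrix. By (F2) and a union bound, $\|\mathcal E\|\le CK\sqrt b$ w.h.p. Therefore $M:=X^0\mathcal E$ satisfies
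\begin{equation}\label{eq:M}
\|M\|^2/m\le C\eta\quad\text{w.h.p.}
\end{equation}
Put $\tilde M=M/\|M\|$, with $\tilde M=0$ if $M=0$. Draw independent standard Gaussian matrices $\Gamma$ and $\Gamma'$, set $Z_{ij}=G_{ij}|\Gamma_{ij}|$, and output
\[
X^1=\tilde MZ+(\mathrm{Id}-\tilde M\tilde M^\top)^{1/2}\,\Gamma'.
\]
Under the null law, $Z$ is standard Gaussian. Given $M$, the columns of $X^1$ are then independent $\mathcal N(0,\mathrm{Id})$ vectors. This proves (i).

Under the planted law, the set $I$ selects one rounding from each block. Let $\hat z$ agree with these roundings on $F$ and with $z$ outside $F$. Since $I$ is independent of the roundings, the $\hat z_j$ are independent $\mathrm{Bernoulli}(z_j)$ variables. Moreover,
\[
X^0(\hat z\circ u)=X^0(z\circ u)+M\mathbf 1_I .
\]
Let $\mu=\sqrt{2/\pi}$ and condition on $I$, $T$ and the roundings. The entries of $Z$ are independent with variance at most one. Their mean is $\mu$ on $I\times T$ and zero elsewhere. So $X^1\mathbf 1_T$ has mean $\mu m\tilde M\mathbf 1_I$ and covariance at most $m\,\mathrm{Id}$. Define
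\[
w=\Big(\hat z\circ u,\ -\frac{\|M\|}{\mu m}\mathbf 1_T\Big).
\]
The two multiples of $M\mathbf 1_I$ cancel. Thus $\Delta$ is conditionally centered, with covariance at most $\|M\|^2(\mu^2m)^{-1}\mathrm{Id}$. The second part of $w$ has squared norm $\|M\|^2/(\mu^2m)$. Finally, $\sum_j\hat z_j$ and $\sum_j\hat z_ju_j^2$ have variances at most $pb$ and $K^4pb$. Part (ii) follows from \eqref{eq:M} and the inequalities of Markov and Chebyshev.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We begin with three observations.

First, write $\mathcal L(v)=N^{-1}\sum_il_i(v_i)$. If $\mathcal L(v)=O_P(1)$ and $\|\Delta\|^2=o_P(N)$, then
\begin{equation}\label{eq:cont}
\mathcal L(v+\Delta)\le\mathcal L(v)+o_P(1).
\end{equation}
For a Lipschitz loss this follows from Cauchy--Schwarz. For a nonnegative $L$-smooth loss, use also $(l_i')^2\le2Ll_i$.

Second, by (a), (F1) and a union bound, w.h.p.\ $\|X_F\|^2\le N^{1+o(1)}$ for all $|F|\le3N$.

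Third, for fixed $u$, we can replace $z$ by a vertex of the polytope in $[0,1]^d$ on which $X(z\circ u)$, $\sum_jz_j$ and $\sum_jz_ju_j^2$ keep their values and the integral coordinates stay fixed. This takes polynomial time, preserves $Q$, and leaves at most $N+2$ fractional coordinates. Call this operation \emph{purification}.

\medskip\noindent\textbf{Step 1: reserving columns.} Let $H$ be the last $n=\lceil N^{7/4}\rceil$ columns of $X''$. Let $X^0$ be $X$ without these columns, and let $D^0$ be its dual value. We claim that
\begin{equation}\label{eq:D0}
D^0\le D^*+o_P(1).
\end{equation}
Choose a purified feasible pair for $X$ with $Q(z,u)\le D^*+1/N$. Make the choice by a fixed rule after randomly permuting the columns of $X''$, and then undo the permutation. The vector $v=z\circ u$ has at most $k+N+2\le3N$ nonzero entries, and $\|v\|^2\le\sum_jz_ju_j^2=O_P(1)$. Given the permuted data, $H$ is a uniformly random subset of the Gaussian columns. Hence $\|v_H\|^2=O_P(N^{-1/4})$ and $\|X_Hv_H\|^2=o_P(N)$. Setting $z_H=0$ and applying \eqref{eq:cont} proves \eqref{eq:D0}.

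\medskip\noindent\textbf{Step 2: preparing a fractional solution.} Sample $(X^0,y)$ and compute a feasible pair with $Q\le D^0+1/N$. Multiply $z$ by $1-1/\log N$ and divide $u$ by the same factor. This raises $Q$ by $o_P(1)$. Put $K=(\log N)/\sqrt k$. Wherever $z_j>0$ and $|u_j|>K$, raise $z_j$ to $\min\{1,z_j|u_j|/K\}$ while keeping $z_ju_j$ fixed. This does not increase $Q$, and it increases $\sum_jz_j$ by at most $K^{-2}\sum_jz_ju_j^2=O_P(k/\log^2N)$. After purification we have, w.h.p.,
\[
Q(z,u)\le D^0+o(1),\qquad\sum_jz_j\le k-\frac k{2\log N},\qquad|F|\le N+2,\qquad\max_{j\in F}|u_j|\le K.
\]

\medskip\noindent\textbf{Step 3: the test.} Apply Lemma~\ref{lem:plant} with $p=\lfloor N^{(1-\epsilon)/2}\rfloor$, $b=\lceil(N+2)/p\rceil$ and $m=\lceil N^{3/4}\rceil$. These parameters are allowed in Conjecture~\ref{conj}. They give
\[
\eta\le N^{3/4+\epsilon/2+o(1)}/k\to0,\qquad K^2\sqrt{pb}\to0,\qquad m+\sqrt{pb}=o(k/\log N).
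\]
Fix $\epsilon'>0$. Run the bounding algorithm on $([X^0,X^1],y)$, and accept if its output exceeds $Q(z,u)+\epsilon'/2$.

Under the planted law, the vector $w$ of Lemma~\ref{lem:plant} is w.h.p.\ $k$-sparse, and $P(w)\le Q(z,u)+o_P(1)$ by \eqref{eq:cont}. The output is always a valid lower bound, so the test accepts with probability $o(1)$. By Conjecture~\ref{conj}, the same is true under the null law. There the instance has exactly the law in the theorem, and $Q(z,u)\le D^*+o_P(1)$ by \eqref{eq:D0}. Hence the output exceeds $D^*+\epsilon'$ with probability $o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}\label{app:dual}

We first describe one gradient step on fresh Gaussian data.

\begin{lemma}\label{lem:step}
Let $Y\in\R^{n\times d}$ and $\varepsilon\in\R^n$ be independent and standard Gaussian, and let $v$ be fixed with $\|v\|=O(1)$. As $n\to\infty$, on a suitable probability space,
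\[
\tfrac1nY^\top(Yv+\sigma\varepsilon)=v+\tau\zeta/\sqrt n+\rho,
\]
where $\zeta\sim\mathcal N(0,\mathrm{Id})$, $\tau=(1+o_P(1))\sqrt{\|v\|^2+\sigma^2}$ and $\|\rho\|=O_P(n^{-1/2})$.
\end{lemma}
\begin{proof}
Put $e=Yv+\sigma\varepsilon$ and $\tau_0^2=\|v\|^2+\sigma^2$. We may assume $\tau_0>0$. Given $e$, the rows of $Y$ are independent with laws $\mathcal N(e_iv/\tau_0^2,\ \mathrm{Id}-vv^\top/\tau_0^2)$. Thus
\[
Y^\top e=\|e\|^2v/\tau_0^2+\|e\|\,(\mathrm{Id}-vv^\top/\tau_0^2)^{1/2}\zeta .
\]
The square root differs from the identity by a matrix of rank at most one and norm at most one. Also $\|e\|^2/(n\tau_0^2)=1+O_P(n^{-1/2})$. The claim follows with $\tau=\|e\|/\sqrt n$.
\end{proof}

When $n\asymp k\log d$, the remainder satisfies $\sqrt k\|\rho\|_\infty=o_P(1)$.

In the Gaussian model, put $g=\nabla P(\bar w)$ and $e=y-X\bar w$. For an integer $t$, let $U$ be the $t$ indices in $S$ with smallest $|\bar w_i|$. Let $V$ be the $t$ indices outside $S$ with largest $|g_j|$. Define
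\[
s=\sqrt{2(\nu^2+\sigma^2)/\theta},\qquad A_\beta=s\sqrt{1-a\beta},\qquad B_\beta=\nu\big(1-s\sqrt{a(1-\beta)}\big)_+ .
\]
By \eqref{theta}, $A_\beta<B_\beta$ if $\theta>\theta_\beta$, and $A_\beta>B_\beta$ if $\theta<\theta_\beta$.

\begin{lemma}\label{lem:order}
Let $t=k^{\beta+o(1)}$ with $1\le t\le\lceil k/2\rceil$. Then, in probability,
\[
\|e\|^2/N\to\nu^2+\sigma^2,\qquad\sqrt k\min_{j\in V}|g_j|\to A_\beta,\qquad\lambda\sqrt k\max_{i\in U}|\bar w_i|\to B_\beta .
\]
W.h.p.\ $\|X_{S\cup V}\|\le C\sqrt N$. If $\beta<1$, all singular values of $X_{S\cup V}$ are $(1+o_P(1))\sqrt N$. The same conclusions hold after a fixed set of $\lfloor d/2\rfloor$ columns outside $S$ is deleted.
\end{lemma}
\begin{proof}
Condition on $w^*$ and put $w^\circ=w^*/(1+\lambda)$. The normal equations give
\[
(\bar w-w^\circ)_S=\big(X_S^\top X_S/N+\lambda\,\mathrm{Id}\big)^{-1}f,\qquad
f=\tfrac1NX_S^\top(\nu X_Sw^*_S+\sigma\varepsilon)-\nu w^*_S .
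\]
By Lemma~\ref{lem:step}, $\|f\|^2=(1+o_P(1))(\nu^2+\sigma^2)k/N$ and $\langle f,w^*_S\rangle=O_P(N^{-1/2})$. By (F1), the inverse matrix is $(1+\lambda)^{-1}\mathrm{Id}+o_P(1)$ in operator norm. So $\|\bar w-w^\circ\|=o_P(1)$, which gives the limit of $\|e\|^2/N$. It also follows that the component of $\bar w$ orthogonal to $w^*$ has norm $(1+o_P(1))\|f\|/(1+\lambda)$.

The law of $(X_S,y)$ is invariant under orthogonal maps of $\R^S$ that fix $w^*_S$. The direction of that component is therefore uniform in the orthogonal complement of $w^*_S$. Represent it as the normalized projection of a standard Gaussian vector. The projection changes each coordinate by $O_P(k^{-1/2})$, and the normalizing factor is $(1+o_P(1))\sqrt k$. Hence, uniformly in $i\in S$,
\[
\lambda\sqrt k\,|\bar w_i|=\nu\,\big|1+s\zeta_i/\sqrt{2\log d}\big|+o_P(1),
\]
with independent standard Gaussians $\zeta_i$. For $0<x<1$, the event $|1+s\zeta_i/\sqrt{2\log d}|<x$ corresponds to an interval at distance $(1-x)/s$ from zero. For $x>1$ the interval contains zero. Now (F3) with $\ell=a$ gives the limit $B_\beta$.

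Let $\hat e=e/\|e\|$. For $j\notin S$ decompose
\begin{equation}\label{eq:decomp}
X_j=\xi_j\hat e+X_j^\perp,\qquad X_j^\perp\perp\hat e .
\end{equation}
Given $(X_S,y)$, the $\xi_j$ are independent standard Gaussians, independent of the $X_j^\perp$. Since $g_j=-\xi_j\|e\|/N$, (F3) with $\ell=1$ gives the limit $A_\beta$.

Finally, replace $\xi_j$ in \eqref{eq:decomp} by a fresh standard Gaussian for each $j\in V$. This turns $X_{S\cup V}$ into a standard Gaussian matrix, and w.h.p.\ changes it by at most $C\sqrt{t\log d}$ in norm. The claims about singular values follow from (F1). The argument used only that there are $d^{1+o(1)}$ columns outside $S$, which gives the last statement.
\end{proof}

The next lemma shows that partial exchanges between $U$ and $V$ lower the relaxed objective. For $q\in[0,1]^{U\cup V}$, let $z^q$ equal $1-q_i$ on $U$, $q_j$ on $V$, one on $S\setminus U$, and zero elsewhere.

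\begin{lemma}\label{lem:frac}
Let $\theta<\theta_\beta$ with $\beta\in(0,1]$, let $t=\lceil k^\beta/2\rceil$, and fix $B_\beta<B<A<A_\beta$. Let $u=\bar w$ on $S$, let $u_j=-\mathrm{sign}(g_j)A/(\lambda\sqrt k)$ on $V$, and let $u=0$ elsewhere. W.h.p., $|u_j|\le A/(\lambda\sqrt k)$ on $U\cup V$, and for all $q$,
\begin{equation}\label{eq:frac}
2\lambda k\big(Q(z^q,u)-P(\bar w)\big)\le B^2\sum_{i\in U}q_i-A^2\sum_{j\in V}q_j+C\|q\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:order}, w.h.p.\ $|g_j|\ge A/\sqrt k$ on $V$ and $|u_i|\le B/(\lambda\sqrt k)$ on $U$. Put $h=z^q\circ u-\bar w$, so that $|h_j|=q_j|u_j|$ on $U\cup V$ and $h=0$ elsewhere. Use the identity $Q(z,u)=P(z\circ u)+\frac\lambda2\sum_jz_j(1-z_j)u_j^2$ and expand the quadratic $P$:
\[
Q(z^q,u)-P(\bar w)=\langle g,h\rangle+\frac\lambda2\sum_{j\in U\cup V}q_ju_j^2+\frac{\|Xh\|^2}{2N}.
\]
Since $g_S=0$, the first term is at most $-A^2(\lambda k)^{-1}\sum_{j\in V}q_j$. The second is at most $(2\lambda k)^{-1}(B^2\sum_{i\in U}q_i+A^2\sum_{j\in V}q_j)$. The third is at most $C\|q\|^2/k$ by Lemma~\ref{lem:order}.
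\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
\textbf{Part (a).} Lemma~\ref{lem:order} with $t=1$ gives $\|g\|_\infty<\lambda\min_{i\in S}|\bar w_i|$ w.h.p. Take $\alpha=-e$, so that $\alpha_i=l_i'(x_i^\top\bar w)$. Then $-X^\top\alpha/(\lambda N)=\bar w-g/\lambda$, and $\Hk$ maps this vector to $\bar w$. The Fenchel equality gives
\[
D(\alpha)=\frac1N\sum_il_i(x_i^\top\bar w)-\frac{\alpha^\top X\bar w}N-\frac\lambda2\|\bar w\|^2=P(\bar w).
\]
Since $D(\alpha)\le D^*\le P^*\le P(\bar w)$, all four are equal.

\medskip\noindent\textbf{Part (b).} Work on the event of Lemma~\ref{lem:frac} and match $U$ with $V$ in $t$ pairs. If $q$ is constant on each pair, then $z^q\in\mathcal Z$. A pair with common value $\omega$ contributes $-(A^2-B^2)\omega+2C\omega^2$ to the right side of \eqref{eq:frac}. Fix $\omega\in(0,1)$ so small that this contribution is a negative constant $-c_1$. Using $\omega$ on every pair gives $D^*\le P(\bar w)-ct/k$.

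Now take any dual branch-and-bound proof. Fix a constant $\pi\in(0,1/2]$ with $4C\pi<c_1/2$. Independently for each pair, set $q=1$ with probability $\pi$ and $q=0$ otherwise. The binary vector $z^q$ reaches one leaf. Say that a leaf \emph{touches} a pair if it fixes either member.

With probability at least $1/2$, at most $2\pi t$ pairs have $q=1$. On that event the leaf must touch more than $t/2$ pairs. Otherwise, changing $q$ to $\omega$ on all untouched pairs would give a point feasible at that leaf. For this point the right side of \eqref{eq:frac} is at most $-c_1t/2+4C\pi t<0$, which contradicts the definition of a proof.

A leaf that touches more than $t/2$ pairs is reached with probability at most $(1-\pi)^{t/2}$. There are therefore at least $\frac12e^{\pi t/2}$ leaves.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:easy}}\label{app:easy}

The following deterministic inequality is also used for Theorem~\ref{thm:cert}.

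\begin{lemma}\label{lem:swap}
For the squared loss, let $w'$ minimize $P$ on a support $S'$ of size $k$, and put $g=\nabla P(w')$. For a $k$-sparse $w$, put $h=w-w'$, $T_+=\supp(w)\setminus S'$ and $T_-=S'\setminus\supp(w)$. Then $|T_-|\ge|T_+|$. If positive numbers $\gamma_j$ satisfy $\|Xh\|^2/N+\lambda\|h\|^2\ge\sum_j\gamma_jh_j^2$, then
\[
2\big(P(w)-P(w')\big)\ge\sum_{i\in T_-}\gamma_i(w'_i)^2-\sum_{j\in T_+}g_j^2/\gamma_j .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\|w\|_0\le k=|S'|$. The left side of the inequality equals $2\langle g,h\rangle+\|Xh\|^2/N+\lambda\|h\|^2$. Now use $g_{S'}=0$, $h_i=-w'_i$ on $T_-$, and $2g_jh_j+\gamma_jh_j^2\ge-g_j^2/\gamma_j$ on $T_+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
\textbf{Part (a).} Since $\theta\ge1$, there are at most $d^k\le e^N$ sets $J\supset S$ of size $2k$. By (F1) with $x=2\sqrt N$, w.h.p.\ all of them have $\|X_J\|\le4\sqrt N$. For a fixed unit vector $h$, the Chernoff bound for a $\chi^2_N$ variable gives $\Pr[\|Xh\|^2\le e^{-5}N]\le e^{-2N}$. The unit sphere of each $\R^J$ has an $(e^{-5/2}/8)$-net of size $e^{O(k)}$. A union bound shows that w.h.p.\ $\|Xh\|^2\ge c_0N\|h\|^2$ for every $h$ supported in some such $J$, where $c_0=e^{-5}/4$.

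Apply Lemma~\ref{lem:swap} with all $\gamma_j=c_0(1+\lambda)$. It shows that every $k$-sparse vector not supported in $S$ is worse than $\bar w$, provided that $\|g\|_\infty<c_0(1+\lambda)\min_{i\in S}|\bar w_i|$. By Lemma~\ref{lem:order}, this holds w.h.p.\ if $s<c_0(1-s)$. The choice $C_0=8/c_0^2$ gives $s\le c_0/2$, which suffices. Strict convexity gives uniqueness among vectors supported in $S$.

\medskip\noindent\textbf{Part (b).} Put $s_1=\sqrt{2(1+\sigma^2)/\theta}$. By Lemma~\ref{lem:step} and (F3), the entries of $\sqrt k\,|X^\top y|/N$ are at least $1-s_1\sqrt a-o_P(1)$ on $S$ and at most $s_1+o_P(1)$ outside $S$. The hypothesis says that $s_1(1+\sqrt a)<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}\label{app:cert}
\begin{proof}
Let $w\ne w'$ be $k$-sparse. Use the notation of Lemma~\ref{lem:swap} and put $r=|T_+|$. If $r=0$, strict convexity gives $P(w)>P(w')$. If $r>R$, the same conclusion follows from condition (b) and Lemma~\ref{lem:swap} with all weights equal to $\lambda$.

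Suppose that $1\le r\le R$. By construction $WX_Jh_J=h_E$, so
\[
h_E=WXh-WX_{J^c}h_{J^c}.
\]
The vector $h_{J^c}$ has at most $R$ nonzero entries. Gershgorin's theorem gives $\|WX_{J^c}h_{J^c}\|^2\le\psi\|h\|^2$. By the triangle inequality and Cauchy--Schwarz,
\[
\|h_E\|^2\le\Big(\sqrt\phi\,\frac{\|Xh\|}{\sqrt N}+\sqrt\psi\,\|h\|\Big)^2
\le(\phi+\sqrt\psi)\Big(\frac{\|Xh\|^2}N+\sqrt\psi\,\|h\|^2\Big).
\]
Rearranging gives $\|Xh\|^2/N+\lambda\|h\|^2\ge\sum_j\gamma_jh_j^2$. Lemma~\ref{lem:swap} and condition (a) now give $P(w)>P(w')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Part (a).} We show that $S$ appears as a candidate and that it passes the test. Theorem~\ref{thm:cert} then implies that $\bar w$ is the unique minimizer, so no other vector can be returned first. Note that $\nu\le1/3$ and $1-2a/3>1/2$.

\emph{The support is found.} We have
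\[
\theta>2(1-2a/3)(1+9\sigma^2)\ge2(1-a)+9\sigma^2\ge2(1+\sigma^2)(1-a)+2\sigma^2(1+\sqrt a)^2 .
\]
So we can write $\theta=\theta'+\theta''$ with $\theta'>2(1+\sigma^2)(1-a)$ and $\theta''>2\sigma^2(1+\sqrt a)^2$. Consider the iteration with $N_1=\lceil\theta'k\log d\rceil$.

By Lemma~\ref{lem:step}, the input to the first thresholding step, multiplied by $\sqrt k$, has entries
\[
\sqrt k\,w^*_j+s'\zeta_j/\sqrt{2\log d}+o_P(1),\qquad s'=\sqrt{2(1+\sigma^2)/\theta'},
\]
uniformly in $j$. Fix $x$ with $s'\sqrt{1-a}<x<1$. By (F3), only $o_P(k)$ entries outside $S$ exceed $x$ in magnitude, and only $o_P(k)$ entries in $S$ fall below $x$. The selected set thus differs from $S$ in $o_P(k)$ indices. Before scaling, all entries are $O_P(k^{-1/2})$, and the squared error on $S$ is $O_P(k/N_1)$. Hence $\|w^{(1)}-w^*\|=o_P(1)$.

Apply Lemma~\ref{lem:step} to the remaining samples with $v=w^*-w^{(1)}$. The scaled input to the second step has the same form, with $s''=\sqrt{2\sigma^2/\theta''}$ in place of $s'$. Since $s''(1+\sqrt a)<1$, (F3) shows that its $k$ largest entries in magnitude are w.h.p.\ exactly those in $S$.

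\emph{The curvature is verified.} For $S'=S$ we have $E=U\cup V$, $J=S\cup V$ and $t=k^{2/3+o(1)}$. Lemma~\ref{lem:order} shows that w.h.p.\ $X_J$ has full column rank, and that $\phi\to1$ in probability.

Condition on $X_S$, $y$, all the $\xi_j$ in \eqref{eq:decomp}, and $X_V$. This fixes $W$, and we may assume $N\|W\|^2\le2$. For $j\notin J$,
\[
\sqrt N\,WX_j=\xi_jv_0+Y_j,\qquad v_0=\sqrt N\,W\hat e,\qquad Y_j=\sqrt N\,WX_j^\perp .
\]
Here $\|v_0\|^2\le2$, and the $Y_j$ are independent centered Gaussian vectors in $\R^{2t}$ with covariance at most $2\,\mathrm{Id}$. Since $t\gg\log d$, Gaussian tail bounds and a union bound give w.h.p., for all $j\ne j'$ outside $J$,
\[
\|Y_j\|^2\le Ct,\qquad|\langle Y_j,Y_{j'}\rangle|\le C\sqrt{t\log d},\qquad|\xi_j|+|\langle v_0,Y_j\rangle|\le C\sqrt{\log d}.
\]
For the middle bound, condition first on $Y_j$. It follows that $N\psi\le C(t+R\sqrt{t\log d})\le Ck$, so $\psi\to0$. Consequently $\gamma_j\to1+\lambda$ on $E$ and $\gamma_j\to\lambda$ outside $E$.

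\emph{The inequalities hold.} Write $A=A_{2/3}$ and $B=B_{2/3}$, so that $A<B\le\nu$. Then $s<\sqrt2\,\nu$ and
\[
1-s\sqrt a>1-\sqrt{3/2}\,/3>\sqrt{1/3}\ge\sqrt\nu .
\]
Multiply the terms in condition (a) by $\lambda k$ and take square roots. Lemma~\ref{lem:order}, with $\beta=2/3$ and with $\beta=0$, gives the following bounds up to $o_P(1)$:
\[
\begin{array}{llll}
j\notin J:&\text{at most }A,&\qquad j\in V:&\text{at most }s\sqrt\nu\le A,\\[2pt]
i\in S\setminus U:&\text{at least }B,&\qquad i\in U:&\text{at least }\sqrt\nu\,(1-s\sqrt a)\ge\nu\ge B.
\end{array}
\]
So (a) holds w.h.p. In condition (b), multiply both sums by $\lambda k/r$. Uniformly in $r>R$, the first is at most $A^2+s^2t/R+o_P(1)$, and the second is at least $(1-t/R)B^2-o_P(1)$. Since $t/R\to0$, condition (b) also holds w.h.p.

\medskip\noindent\textbf{Part (b).} By continuity and $a<3/4$, choose $\beta\in(2/3,1)$ with $\theta<\theta_\beta$ and $a\beta<1/2$. Choose $\delta>0$ with $\beta(3/2-2\delta)>1$. Put
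\[
t=\lceil k^\beta/2\rceil,\quad p=\lfloor t^{1/2-\delta}\rfloor,\quad b=\lceil2t/p\rceil,\quad m=\lceil t^{1-\delta}\rceil,\quad n=\lfloor d/2\rfloor .
\]
These parameters are allowed in Conjecture~\ref{conj}. We build a test from a given exact solver.

Sample an instance of the Gaussian model with $n$ irrelevant columns left out, and call its design $X^0$. The test knows $S$, so it can compute $\bar w$, $U$, $V$ and the vector $u$ of Lemma~\ref{lem:frac}. With $A,B$ as in that lemma, fix $\epsilon_0>0$ such that $(1+\epsilon_0)B^2<A^2$. Take $q=(1+\epsilon_0)\omega$ on $U$ and $q=\omega$ on $V$, where $\omega>0$ is a small enough constant. For $z=z^q$, inequality \eqref{eq:frac} gives w.h.p.
\[
Q(z,u)\le P(\bar w)-ct/k,\qquad\sum_jz_j=k-\epsilon_0\omega t .
\]
Generate the missing columns from $G$ by Lemma~\ref{lem:plant} and put all columns in random order. Run the solver, and accept if it returns $\bar w$. Under the null law the instance follows the Gaussian model exactly, so the acceptance probability is the success probability of the solver.

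Under the planted law we have $F=U\cup V$, and w.h.p.\ $K^2\le C/k$ and $\|X^0_F\|^2\le CN$. By the choice of $\delta$,
\[
\eta\le\frac{Ct}k\cdot\frac N{t^{3/2-2\delta}}=o(t/k).
\]
The vector $w$ of Lemma~\ref{lem:plant} is w.h.p.\ $k$-sparse, because $m+\sqrt{pb}=o(t)$. Put $v=y-X^0(z\circ u)$. Then $\|v\|^2\le2NQ(z,u)=O_P(N)$, and
\[
P(w)=\frac{\|v-\Delta\|^2}{2N}+\frac\lambda2\|w\|^2
\le Q(z,u)+O_P\Big(\sqrt{\eta/N}+\eta+\frac{\sqrt t}k\Big)=Q(z,u)+o_P(t/k).
\]
So $P(w)<P(\bar w)$ w.h.p., and an exact solver cannot then return $\bar w$. The test accepts with probability $o(1)$ under the planted law. By Conjecture~\ref{conj}, it does so under the null law too.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zero}}\label{app:zero}
\begin{proof}
We use the test from the proof of Theorem~\ref{thm:main}(b) with a different fractional solution. Let $J$ consist of $S$ and $\lfloor k/4\rfloor$ further fixed columns of $X^0$. Let $\hat w$ be the least squares fit on $J$. Then $2N(P(\bar w)-P(\hat w))/\sigma^2$ has a $\chi^2$ distribution with $\lfloor k/4\rfloor$ degrees of freedom. Hence
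\[
P(\hat w)\le P(\bar w)-ck/N\quad\text{w.h.p.}
\]
Given the design, $(\hat w-w^*)_J$ is Gaussian with mean zero and covariance $\sigma^2(X_J^\top X_J)^{-1}$. By (F1) and $N\ge k\log d$, w.h.p.\ $\|\hat w\|_\infty\le C/\sqrt k$.

Set $z=1/2$ and $u=2\hat w$ on $S$. Set $z=1$ and $u=\hat w$ on $J\setminus S$, and set both to zero elsewhere. Then $z\circ u=\hat w$ and $\sum_jz_j\le3k/4$. Apply Lemma~\ref{lem:plant} with
\[
p=\lfloor k^{(1-\epsilon)/2}\rfloor,\qquad b=\lceil k/p\rceil,\qquad m=\lceil k^{1-\epsilon/2}\rceil,\qquad n=\lfloor d/2\rfloor .
\]
These parameters are allowed in Conjecture~\ref{conj} because $a\le1/2$. Since $N^2\le k^{5/2-2\epsilon}$, w.h.p.\ $\eta\le CNk^{-3/2+\epsilon}=o(k/N)$. Under the planted law, $w$ is therefore w.h.p.\ $k$-sparse, and
\[
P(w)\le P(\hat w)+O_P\big(\sqrt{\eta/N}+\eta\big)=P(\hat w)+o_P(k/N).
\]
Thus $\bar w$ is w.h.p.\ not optimal under the planted law. Conjecture~\ref{conj} again forces the success probability under the null law to be $o(1)$.
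\end{proof}

\end{document}
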